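\documentclass[aps,10pt,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} {\itshape #2}\par}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hl}{\widehat{\lambda}}

\begin{document}

\title{A short proof of efficient information recovery from Pauli noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise distorts the expectation values read from a quantum device, and the noise itself is seldom known. Chen, Yu, Zhu and Wang showed that $\cO(\log(n^k/\delta)/\epsilon^2)$ uses of an unknown $n$-qubit Pauli channel suffice to recover the noiseless expectation value of a bounded-degree $k$-local observable. The hard step of their proof is an inequality between the Pauli $1$-norm and the spectral norm, which they import from the analysis of a randomised optimisation algorithm. In this work, we give a complete proof of about one page whose only outside ingredient is Hoeffding's inequality. The norm inequality follows by induction from a single partial trace over the qubits of the largest Pauli term. This runs a greedy rule of Harrow and Montanaro on the observable itself, which removes their reduction to Boolean functions and the exponential loss in $k$ that it causes. We also show that, for one observable, the numbers of channel uses and of copies of the noisy state can both be made independent of $n$.
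\end{abstract}

\maketitle

\section{Introduction}
The output of many quantum algorithms is an expectation value $\tr(O\sigma)$. Present devices are noisy~\cite{preskill}, so the state available for measurement is a corrupted version of $\sigma$. Pauli channels are a standard model of this corruption, in part because randomised compiling brings more general noise into Pauli form~\cite{wallman}.

The recovery problem asks for $\tr(O\sigma)$ when one holds copies of $\cP(\sigma)$ and may use the Pauli channel $\cP$ as a black box. General methods~\cite{temme,zhao} start from a description of the noise, which has exponentially many parameters. Chen, Yu, Zhu and Wang~\cite{cyzw} observed that a local observable sees only the low-weight eigenvalues of $\cP$. Their algorithm estimates these eigenvalues and divides them out. Their main result, Theorem~3 of Ref.~\cite{cyzw}, is that a number of channel uses logarithmic in the number $n$ of qubits is enough when $O$ has bounded degree and $\|O\|=1$.

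The difficulty is that $O$ can have order $n$ Pauli terms, whose errors may add up. One has to show that the absolute values of their coefficients have a bounded sum. Orthogonality and the Cauchy--Schwarz inequality give only $\cO(\sqrt n)$, which would cost a factor of $n$ in samples. At this point Ref.~\cite{cyzw} invokes an inequality of Huang, Chen and Preskill~\cite{hcp}, proved by polarisation in the course of their work on quantum Bohnenblust--Hille inequalities. Bounds of the same kind also follow from a reduction to Boolean functions~\cite{hm} or from graph colouring~\cite{hpt}.

In this work, we prove the recovery theorem, including the norm inequality, with none of these tools. We take the largest Pauli term of $O$ and average over the eigenspace on which that term is positive. What remains is an observable of the same kind on fewer qubits, so induction applies. The greedy choice and its bookkeeping come from Harrow and Montanaro~\cite{hm}, who use them for Boolean functions following H{\aa}stad~\cite{hastad}. Our contribution is that one partial trace carries out the whole step on the operator. We also shorten the statistical part, by using the experiment of Flammia and O'Donnell~\cite{fo} and an exact error formula.

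Section~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:alg} gives the algorithm. The theorem and the norm inequality are stated in Sec.~\ref{sec:analysis}, and an extension in Sec.~\ref{sec:ext}. Section~\ref{sec:comparison} compares the argument with earlier ones and Sec.~\ref{sec:conclusion} concludes. Appendices~\ref{app:est} and~\ref{app:main} contain the entire proof of the theorem, and Appendix~\ref{app:ext} proves the extension.

\section{Preliminaries}\label{sec:prelim}
\subsection{Quantum channels and observables}
The \emph{support} of a Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$ is the set $\supp P$ of qubits $j$ with $P_j\neq I$, and its \emph{weight} $|P|$ is the size of this set. At most $(3n)^k$ strings have weight between $1$ and $k$, since each is described by a list of $k$ pairs (qubit, letter), with repetitions allowed.

A \emph{Pauli channel} has the form $\cP(\rho)=\sum_Q p(Q)\,Q\rho Q$ for a probability distribution $p$ on strings. As $QPQ=\pm P$, there are \emph{eigenvalues} $\lambda_P\in[-1,1]$, with $\lambda_I=1$, such that every state $\rho$ satisfies
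\begin{equation}\label{eq:eigen}
  \tr(P\,\cP(\rho))=\lambda_P\tr(P\rho).
\end{equation}

Let $O=\sum_P\alpha_PP$ be an observable, with spectral norm $\|O\|$. Its \emph{terms} are the strings $P\ne I$ with $\alpha_P\neq0$, and we write
\begin{equation}
  W(O)=\sum_{P\neq I}|\alpha_P|.
\end{equation}
Two strings \emph{overlap} if their supports meet. For $m\ge1$, we say that $O$ has \emph{overlap at most $m$} if each term overlaps at most $m$ terms, itself included.

As in Ref.~\cite{cyzw}, $O$ is \emph{$k$-local of degree $d$} if it is a sum of operators on at most $k$ qubits each, with at most $d$ of them acting on any one qubit. \emph{Bounded degree} means $d=\cO(1)$. Each term of such an $O$ has weight at most $k$, and each qubit lies in at most $4^kd$ terms. Hence $O$ has overlap at most
\begin{equation}\label{eq:m}
  m=4^kkd .
\end{equation}

\subsection{Concentration of empirical means}
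The following is the only result that we use without proof.

\begin{proposition}[Hoeffding~\cite{hoeffding}]\label{prop:hoeffding}
Let $\Delta$ be the average of $N$ independent, identically distributed random variables with values in $[-L,L]$, minus their mean. For all real $u$ and all $\eta>0$,
\begin{align}
  \Pr(|\Delta|>\eta)&\le 2e^{-N\eta^2/(2L^2)},\label{eq:tail}\\
  \EE\,e^{u\Delta}&\le e^{u^2L^2/(2N)}.\label{eq:mgf}
\end{align}
\end{proposition}

\section{Algorithm for Information Recovery}\label{sec:alg}
We work in the setting of Ref.~\cite{cyzw}. The observable $O$ is known, while $\cP$ and $\sigma$ are not. The noisy values $\tr(P\,\cP(\sigma))$ for $|P|\le k$ are regarded as given, and the resource counted is the number of uses of $\cP$. Section~\ref{sec:ext} counts copies of the noisy state as well.

Suppose that each qubit $j$ is measured in a basis $b_j\in\{X,Y,Z\}$, with outcome $y_j\in\{\pm1\}$. Say that $b$ \emph{matches} $P$ if $b_j=P_j$ for all $j\in\supp P$, and put
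\begin{equation}\label{eq:xi}
  \xi_P(b,y)=
  \begin{cases}
    3^{|P|}\prod_{j\in\supp P}y_j & \text{if $b$ matches $P$},\\
    0&\text{otherwise}.
  \end{cases}
\end{equation}
This is the usual weighting for random Pauli measurements~\cite{hkp}. Note that $\xi_I=1$.

\begin{algorithm}[H]
\caption{Recovery with matched bases}\label{alg:main}
\begin{algorithmic}[1]
\Require $N$ uses of $\cP$, a $k$-local $O=\sum_P\alpha_PP$, and the values $\tr(P\,\cP(\sigma))$ for $|P|\le k$.
\Ensure An estimate of $\tr(O\sigma)$.
\State Draw $b\in\{X,Y,Z\}^n$ uniformly and prepare the product state $\rho_b=\bigotimes_j(I+b_j)/2$.
\State Apply $\cP$ and measure $b_j$ on each qubit $j$, obtaining $y$.
\State Run steps 1 and 2 independently $N$ times. For $|P|\le k$, let $\hl_P$ be the average of $\xi_P(b,y)$.
\State Output $0$ if some $\hl_P$ vanishes. Otherwise output
\[
 f(\cP(\sigma),O)=\sum_{|P|\le k}\frac{\alpha_P}{\hl_P}\,\tr(P\,\cP(\sigma)).
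\]
\end{algorithmic}
\end{algorithm}

Steps 1 and 2 are the random probe of Ref.~\cite{fo}, and step 4 is the rescaling of Ref.~\cite{cyzw}. No ancillas or entangling gates are needed. Only step 4 involves $O$ or $\sigma$, so the data can be reused. The estimates $\hl_P$ are unbiased, as we check in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
In Algorithm~\ref{alg:main}, $\EE\,\xi_P(b,y)=\lambda_P$ for every Pauli string $P$.
\end{lemma}

\section{Analysis of sample complexity}\label{sec:analysis}
We now state the theorem of Ref.~\cite{cyzw}, with explicit constants.

\begin{theorem}\label{thm:main}
Let $\cP$ be an $n$-qubit Pauli channel with $|\lambda_P|\ge\gamma>0$ for all $|P|\le k$. Let $0<\epsilon,\delta<1$ and $m=4^kkd$, and run Algorithm~\ref{alg:main} with
\begin{equation}\label{eq:N}
  N=\left\lceil\frac{32\cdot9^km^2}{\gamma^2\epsilon^2}\,
  \ln\frac{2(3n)^k}{\delta}\right\rceil .
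\end{equation}
With probability at least $1-\delta$, the bound
\begin{equation}\label{eq:goal}
  |f(\cP(\sigma),O)-\tr(O\sigma)|\le\epsilon
\end{equation}
holds simultaneously for all states $\sigma$ and all $k$-local $O$ of degree $d$ with $\|O\|\le1$. For constant $k$, $d$ and $\gamma$, we have $N=\cO(\log(n^k/\delta)/\epsilon^2)$. The running time is $\cO(n^kN)$, which is $\cO(n^k\log(n^k))$ at fixed $\epsilon$ and $\delta$.
\end{theorem}

For $\epsilon\ge1$ or $\delta\ge1$ one can simply output $0$. The parameters treated as constants are the same as in Ref.~\cite{cyzw}. The statement there does not display $\gamma$, but its proof absorbs $\min_{|P|\le k}|\lambda_P|$ into the constant in $N$, and absorbs $\epsilon$ and $\delta$ into the constant in the running time.

\begin{remark}
No algorithm can avoid a dependence on $\gamma$. Let $\cP_t(\rho)=t\rho+(1-t)I/2$ on one qubit, and let $\gamma\le1/2$. The state $(I+Z)/2$ under $\cP_\gamma$ and the state $(I+Z/2)/2$ under $\cP_{2\gamma}$ give the same noisy state, while their $Z$-expectations differ by $1/2$. The two channels can be coupled so that each use differs with probability $\gamma$. Accuracy $\epsilon<1/4$ therefore requires $N\gamma\ge1-2\delta$.
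\end{remark}

By Eq.~\eqref{eq:eigen}, the error in Eq.~\eqref{eq:goal} is at most $W(O)$ times the largest of the numbers $|\lambda_P/\hl_P-1|$. Hoeffding's inequality makes these numbers small. The theorem thus rests on the following bound, which does not involve $n$.

\begin{lemma}\label{lem:norm}
If an observable $O$ has overlap at most $m$, then $W(O)\le2m\|O\|$.
\end{lemma}

To see why it holds, let $a$ be the largest absolute coefficient of a term. Averaging over the positive eigenspace of that term raises the identity coefficient by exactly $a$. It disturbs at most $m$ terms, none larger than $a$, so $W$ falls by at most $2ma$. Once $W$ has fallen to zero, the identity coefficient has risen by at least $W(O)/(2m)$. Appendix~\ref{app:main} proves the lemma and the theorem.

\section{Extension to finitely many copies}\label{sec:ext}
Theorem~\ref{thm:main} covers all observables at once. For a single observable the factor $\log n$ can be removed, even when the noisy values have to be measured.

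\begin{proposition}\label{prop:ext}
Let $\cP,\gamma,\epsilon,\delta,m$ be as in Theorem~\ref{thm:main}. Fix a state $\sigma$ and a $k$-local $O$ of degree $d$ with $\|O\|\le1$, and let
\begin{equation}\label{eq:Next}
  N=\left\lceil\frac{128\cdot9^km^2}{\gamma^2\epsilon^2}\,\ln\frac2\delta\right\rceil .
\end{equation}
From $N$ uses of $\cP$ and $N$ copies of $\cP(\sigma)$, one can estimate $\tr(O\sigma)$ to within $\epsilon$ with probability at least $1-\delta$. For constant $k$ and $d$ this takes time $\cO(nN)$.
\end{proposition}

The proof, in Appendix~\ref{app:ext}, clips each recovered value to $[-1,1]$ and uses convexity in place of the union bound. There is no conflict with the logarithmic lower bound in Ref.~\cite{cyzw}, which concerns learning every low-weight eigenvalue.

\section{Comparison with prior work}\label{sec:comparison}
\textit{Comparison with the original proof.}
The only earlier proof of the theorem that we know is that of Ref.~\cite{cyzw}, and we keep its plan of estimating, dividing and summing the errors. The main saving is in the norm inequality, quoted there as Corollary~12 of Ref.~\cite{hcp}. That inequality comes from analysing a randomised algorithm that replicates the qubits, fixes all replicas but one at random, optimises the last, and recombines them with random signs. Lemma~\ref{lem:norm} replaces all of this by one partial trace.

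There are two smaller savings. Measuring in the preparation basis makes shadow reconstruction of the output state unnecessary. Also, an exact formula for the error replaces the expansion in Ref.~\cite{cyzw}, in which second-order terms are neglected.

The hidden constants differ. The prefactor of $N$ is $2^{\cO(k)}d^2/\gamma^2$ here and $2^{\Theta(k\log k)}d/\gamma^2$ there. Ours is better in the locality and worse in the degree, both of which are constants in the theorem.

\textit{Comparison with bounds on extremal eigenvalues.}
One could also shorten the original proof by substituting a result of Ref.~\cite{hm} or Ref.~\cite{hpt}, so we compare with those routes too. Let each qubit lie in at most $\ell$ terms, each of weight at most $k$. Lemma~\ref{lem:norm} then gives $W(O)\le2k\ell\|O\|$.

Harrow and Montanaro~\cite[Lemmas 4 and 5]{hm} are closest to this work. They use a single-qubit $2$-design to encode $O$ as a polynomial of degree $2k$ in $2n$ Boolean variables, and compute its Fourier coefficients. They then repeatedly pick the largest coefficient and show by averaging that its variables have a good assignment. We owe to them the choice of the largest coefficient and the count of how far $W$ can fall. We keep the average as a mixed state and apply it to $O$ directly. The $2$-design, the encoding, the Fourier computation and the choice of an assignment all disappear, and the constant improves from $4k\ell\,3^{k/2}$ to $2k\ell$.

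Hothem, Parekh and Thompson~\cite[Corollary 11]{hpt}, in an approach related to Ref.~\cite{hsht}, also build states from factors $I\pm P$, but choose all the factors at once. A product of chosen terms might then be another term of $O$. To exclude this they construct a conflict graph with second-neighbour edges, colour it, select the heaviest colour class and expand the product over that class. The resulting constant is $\cO(k\ell^2)$ in general, and $k\ell+1$ when all terms have weight exactly $k$. Our induction needs no graph and no expansion, because such products are absorbed into the coefficients of the smaller observable.

\textit{Comparison with channel and state learning.}
We claim no novelty for Lemma~\ref{lem:est}. The experiment is that of Ref.~\cite{fo}, and low-weight eigenvalues are estimated in parallel in Refs.~\cite{cyzw,rf}. In the absence of noise, a bound independent of $n$ for one bounded-degree observable is contained in Theorem~2 of Ref.~\cite{hcp}. Proposition~\ref{prop:ext} is its counterpart under unknown Pauli noise.

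\section{Concluding remarks}\label{sec:conclusion}
We have derived the recovery theorem of Chen, Yu, Zhu and Wang from Hoeffding's inequality and one induction. Bounded degree enters only through the number of terms that a term can overlap, and Lemma~\ref{lem:norm} makes no assumption on their weights. We have not tried to optimise the dependence of $N$ on $k$, $d$ and $\gamma$, and it would be of interest to determine it.

\begin{thebibliography}{99}
\bibitem{preskill} J.~Preskill, Quantum computing in the NISQ era and beyond, Quantum \textbf{2}, 79 (2018).
\bibitem{wallman} J.~J. Wallman and J.~Emerson, Noise tailoring for scalable quantum computation via randomized compiling, Phys. Rev. A \textbf{94}, 052325 (2016).
\bibitem{temme} K.~Temme, S.~Bravyi, and J.~M. Gambetta, Error mitigation for short-depth quantum circuits, Phys. Rev. Lett. \textbf{119}, 180509 (2017).
\bibitem{zhao} X.~Zhao, B.~Zhao, Z.~Xia, and X.~Wang, Information recoverability of noisy quantum states, Quantum \textbf{7}, 978 (2023).
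\bibitem{cyzw} Y.~Chen, Z.~Yu, C.~Zhu, and X.~Wang, Efficient information recovery from Pauli noise via classical shadow, arXiv:2305.04148 (2023).
\bibitem{hcp} H.-Y. Huang, S.~Chen, and J.~Preskill, Learning to predict arbitrary quantum processes, arXiv:2210.14894 (2022).
\bibitem{hm} A.~W. Harrow and A.~Montanaro, Extremal eigenvalues of local Hamiltonians, Quantum \textbf{1}, 6 (2017).
\bibitem{hpt} D.~Hothem, O.~Parekh, and K.~Thompson, Improved approximations for extremal eigenvalues of sparse Hamiltonians, arXiv:2301.04627 (2023).
\bibitem{hastad} J.~H{\aa}stad, On bounded occurrence constraint satisfaction, Inf. Process. Lett. \textbf{74}, 1 (2000).
\bibitem{fo} S.~T. Flammia and R.~O'Donnell, Pauli error estimation via population recovery, Quantum \textbf{5}, 549 (2021).
\bibitem{hoeffding} W.~Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
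\bibitem{hkp} H.-Y. Huang, R.~Kueng, and J.~Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{hsht} Y.~Herasymenko, M.~Stroeks, J.~Helsen, and B.~Terhal, Optimizing sparse fermionic Hamiltonians, arXiv:2211.16518 (2022).
\bibitem{rf} C.~Rouz\'e and D.~Stilck Fran\c{c}a, Efficient learning of the structure and parameters of local Pauli noise channels, arXiv:2307.02959 (2023).
\end{thebibliography}

\clearpage
\onecolumngrid
\appendix

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

\restate{Lemma~\ref{lem:est}}{In Algorithm~\ref{alg:main}, $\EE\,\xi_P(b,y)=\lambda_P$ for every Pauli string $P$.}

\begin{proof}
The basis $b$ matches $P$ with probability $3^{-|P|}$. For a matching $b$ we have $\tr(P\rho_b)=1$, and $\prod_{j\in\supp P}y_j$ is the outcome of measuring $P$ on $\cP(\rho_b)$. Its mean is $\lambda_P$ by Eq.~\eqref{eq:eigen}.
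\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We begin with the norm inequality.

\restate{Lemma~\ref{lem:norm}}{If an observable $O$ has overlap at most $m$, then $W(O)\le2m\|O\|$.}

\begin{proof}
We show by induction on the number of qubits that some state $\rho$ satisfies
\begin{equation}\label{eq:claim}
  \tr(O\rho)\ge\alpha_I+\frac{W(O)}{2m}.
\end{equation}
The lemma follows by applying this to whichever of $\pm O$ has a nonnegative identity coefficient.

If $O$ has no terms, as is the case on zero qubits, any state will do. Otherwise let $P$ be a term with $a=|\alpha_P|$ largest, let $s$ be the sign of $\alpha_P$, and let $S=\supp P$. Write each string as $Q=Q_S\otimes Q_{S^c}$, and set
\begin{equation}
  \tau=2^{-|S|}(I+sP_S),\qquad O'=\tr_S\big[(\tau\otimes I)\,O\big].
\end{equation}
Then $\tau$ is a state on $S$, and $O'$ is the observable on $S^c$ obtained from $O$ by the substitution
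\begin{equation}\label{eq:rule}
  Q\longmapsto \tr(\tau Q_S)\,Q_{S^c}=
  \begin{cases}
    Q_{S^c}&\text{if }Q_S=I,\\
    s\,Q_{S^c}&\text{if }Q_S=P_S,\\
    0&\text{otherwise}.
  \end{cases}
\end{equation}
We read off three facts.
\begin{enumerate}
\item The identity coefficient of $O'$ is $\alpha_I+a$, because only $I$ and $P$ contribute to it.
\item $W(O')\ge W(O)-2ma$. Indeed, only the terms that overlap $P$ are affected, and there are at most $m$ of them. Deleting such a term $Q$ lowers $W$ by $|\alpha_Q|\le a$, and adding its image lowers $W$ by at most $a$ more.
\item $O'$ has overlap at most $m$, because distinct terms of $O'$ are restrictions of distinct terms of $O$, and restriction creates no overlaps.
\end{enumerate}
By the third fact, the induction hypothesis gives a state $\rho'$ for $O'$. By the first two,
\[
  \tr\big(O(\tau\otimes\rho')\big)=\tr(O'\rho')
  \ge\alpha_I+a+\frac{W(O)-2ma}{2m}
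  =\alpha_I+\frac{W(O)}{2m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\gamma\epsilon/(4m)$, so that $\eta\le\gamma/2$. For $|P|\le k$, the variable $\xi_P$ lies in $[-3^k,3^k]$ and has mean $\lambda_P$ by Lemma~\ref{lem:est}. Also $\hl_I=\lambda_I=1$. By Eq.~\eqref{eq:tail}, a union bound and Eq.~\eqref{eq:N},
\begin{equation}
  \Pr\big(|\hl_P-\lambda_P|>\eta\text{ for some }|P|\le k\big)
  \le2(3n)^k\,e^{-N\eta^2/(2\cdot9^k)}\le\delta .
\end{equation}
This event does not involve $O$ or $\sigma$. Outside it, $|\hl_P|\ge\gamma/2$ for all $|P|\le k$. Equation~\eqref{eq:eigen} and Lemma~\ref{lem:norm}, with $m$ from Eq.~\eqref{eq:m}, then give
\begin{equation}
  |f(\cP(\sigma),O)-\tr(O\sigma)|
  =\Bigg|\sum_{1\le|P|\le k}\alpha_P\,\frac{\lambda_P-\hl_P}{\hl_P}\,\tr(P\sigma)\Bigg|
  \le\frac{2\eta}{\gamma}\,W(O)\le\frac{4m\eta}{\gamma}=\epsilon .
\end{equation}
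The data have size $\cO(nN)$. Each of the $\cO(n^k)$ averages takes $\cO(kN)$ operations, and step 4 takes $\cO(n^k)$. The total time is $\cO(n^kN)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}
\begin{proof}
We may assume $W(O)>0$. Sums below run over the terms of $O$. Write $t_P=\tr(P\sigma)$, and compute $\hl_P$ for each term as in Algorithm~\ref{alg:main}. Measure each copy of $\cP(\sigma)$ in an independent uniform basis $b$, and let $\widehat\mu_P$ be the average of $\xi_P$ over these measurements. As in Lemma~\ref{lem:est}, its mean is $\mu_P=\tr(P\,\cP(\sigma))=\lambda_Pt_P$.

Let $\widehat t_P$ be $\widehat\mu_P/\hl_P$ clipped to $[-1,1]$, or $0$ if $\hl_P=0$. In both cases it minimises $|\hl_Pt-\widehat\mu_P|$ over $t\in[-1,1]$. Output $g=\alpha_I+\sum_P\alpha_P\widehat t_P$. There are at most $nm$ terms, so the time is $\cO(nN)$.

Set $e_P=|\hl_P-\lambda_P|+|\widehat\mu_P-\mu_P|$. For $t\in[-1,1]$, the numbers $\hl_Pt-\widehat\mu_P$ and $\lambda_P(t-t_P)$ differ by at most $e_P$. Therefore
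\begin{equation}
  \gamma\,|\widehat t_P-t_P|
  \le|\hl_P\widehat t_P-\widehat\mu_P|+e_P
  \le|\hl_Pt_P-\widehat\mu_P|+e_P\le2e_P .
\end{equation}
With $D=\sum_P|\alpha_P|\,e_P/(2W(O))$, Lemma~\ref{lem:norm} gives
\begin{equation}
  |g-\tr(O\sigma)|\le\frac{4W(O)}{\gamma}\,D\le\frac{8m}{\gamma}\,D .
\end{equation}
Now $D$ is a convex combination of variables $|\Delta|$, each with $\Delta$ as in Proposition~\ref{prop:hoeffding} and $L=3^k$. For $u>0$, convexity of the exponential, the bound $e^{u|\Delta|}\le e^{u\Delta}+e^{-u\Delta}$ and Eq.~\eqref{eq:mgf} yield $\EE\,e^{uD}\le2e^{9^ku^2/(2N)}$. Take $\eta=\gamma\epsilon/(8m)$ and $u=N\eta/9^k$. By Markov's inequality and Eq.~\eqref{eq:Next},
\[
  \Pr\big(|g-\tr(O\sigma)|>\epsilon\big)\le\Pr(D>\eta)
  \le2e^{-N\eta^2/(2\cdot9^k)}\le\delta.\qedhere
\]
\end{proof}

\end{document}
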